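# Efficient Estimation of Latent Gaussian Graphical Models of Arbitrary Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian distribution on $p$ observed variables that is a marginal of a graphical model of treewidth $w$. The graph is unknown, it may contain any number of hidden variables, and no incoherence, identifiability or edge-strength condition is imposed. We give a multistage estimator whose running time is a fixed polynomial for all $w$. From $n$ samples it estimates the covariance and precision matrices, each normalized by its operator norm, with squared Frobenius error $n^{o(1)}(wp+p^{3/2})/n$. Up to the factor $n^{o(1)}$, this rate is minimax optimal for $w\ge\sqrt p$. For $w<\sqrt p$ it is optimal among polynomial-time estimators under the bipartite planted clique conjecture. In particular, well-conditioned planar models with $O(p)$ hidden variables can be learned from $p^{3/2+o(1)}$ samples.

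## 1 Introduction

Gaussian graphical models with hidden variables are used in phylogenetics, spatial statistics, time series analysis and finance. The graph on all variables, hidden and observed, often has small separators. Latent trees, state-space models, partially observed planar fields and factor models with sectors all have treewidth far below the number $p$ of observed variables. After marginalization, however, both the covariance and the precision matrix can be dense and of full rank. This paper asks how many samples a polynomial-time algorithm needs to estimate such a model when the graph is unknown.

Much is known when no variable is hidden. For a known graph, the sample complexity is proportional to the number of vertices and edges (Devroye et al., 2020). An unknown Gaussian tree can be learned efficiently from $O(p\log p)$ samples (Wang et al., 2024). An unstructured Gaussian requires order $p^2$ samples.

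With hidden variables, the main approach decomposes the precision matrix into a sparse and a low-rank part (Chandrasekaran et al., 2012; Agarwal et al., 2012; Meng et al., 2014). Its guarantees need a small hidden rank and an incoherence or spikiness condition that tells the two parts apart. Wainwright (2012) asked, for graph selection, whether polynomial-time methods can work under milder incoherence. Small treewidth implies no condition of this kind. The decomposition is also wasteful here. Cutting the graph into pieces with $k$ observed variables can take order $wp/k$ vertices, which leaves order $pk+wp^2/k\ge\sqrt w\,p^{3/2}$ parameters.

A second line of work concerns latent trees. Choi et al. (2011) recover the tree under bounds on the edge correlations. For binary variables, Choo et al. (2023) learn the distribution without such bounds from $\widetilde O(p^{14})$ samples, and ask whether there is a statistical-computational gap in that setting. These methods use additive tree metrics, which are unavailable at larger treewidth. We know of no published polynomial-time estimator that improves on the unstructured rate $p^2/n$ uniformly over latent Gaussian models of a given treewidth.

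We determine the polynomial-time rate for every treewidth, up to a subpolynomial factor. The paper makes three contributions.

- We propose a multistage method that partitions the matrix into rectangles of approximately low rank. Each step turns the search for a low-rank cut into a weighted graph partitioning problem by folding large singular values. The exponent of the running time does not depend on $w$.
- We prove the error bound $n^{o(1)}(wp+p^{3/2})/n$. It yields a Kullback–Leibler guarantee that allows $w$ arbitrarily strong factors. Under total positivity it yields a Frobenius guarantee with no eigenvalue condition.
- We show that neither term can be removed. The first is information-theoretic, and the second follows by adapting known reductions from planted clique to sparse PCA. Thus treewidth $\sqrt p$ has the same polynomial-time sample exponent as treewidth one.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. Singular values $s_i$ and eigenvalues $\lambda_i$ are in decreasing order, with $s_i=0$ beyond the rank. The squared Frobenius distance from $M$ to the matrices of rank at most $\rho$ is $\mathrm{tail}_\rho(M)=\sum_{i>\rho}s_i(M)^2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

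## 2 Preliminaries and Problem Formulation

This section defines the model class and the estimation task.

### 2.1 Latent Gaussian Graphical Models

A centered Gaussian vector with a positive definite covariance is a graphical model on a graph if its precision matrix vanishes on the non-edges. Given the variables in any vertex set, the components left by deleting that set are then independent.

For $1\le w<p$, let $\mathcal T(p,w)$ be the set of covariance matrices of $p$ coordinates of such a vector, over all finite graphs of treewidth at most $w$. We use one property of treewidth (Robertson and Seymour, 1986):

> For any nonnegative vertex weights of total $m$, one can delete at most $w+1$ vertices so that every remaining component has weight at most $m/2$.

Latent trees have $w=1$. Sectors of size $k$ with $r$ common factors have $w\le k+r$. Planar graphs on $O(p)$ vertices have $w=O(\sqrt p)$, as do graphs on $O(p)$ vertices that exclude any fixed minor (Alon et al., 1990).

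### 2.2 Problem Formulation

We are given $w$ and $n$ independent samples from $\mathcal N(0,\Sigma)$, where $\Sigma\in\mathcal T(p,w)$. The task is to estimate $\Sigma$ and $\Theta=\Sigma^{-1}$. The graph is not identifiable in general, and the estimate is not required to lie in $\mathcal T(p,w)$. Running times refer to real arithmetic, with singular value decompositions and Gaussian sampling available.

We assume $n\ge16$ and set
$$\Delta_n=\exp\big(C_0\sqrt{\log n\,\log\log n}\big)=n^{o(1)},$$
where $C_0$ is a sufficiently large absolute constant in each statement.

## 3 Proposed Method

The method estimates the mean $M$ of a random $p\times p$ matrix $Y$ from independent copies of $Y$. Its inputs include a noise level $\sigma$ and an integer rank parameter $R$. We describe the outer recursion, then the splitting step, and then the choice of $Y$ for Gaussian samples.

### 3.1 Multistage Partitioning

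A *rectangle* $A\times B$ consists of a set of rows and a set of columns. Its *size* is $m=|A|+|B|$. Rows and columns are treated as distinct vertices, forming the set $A\sqcup B$.

A sign vector $z\in\{\pm1\}^{A\sqcup B}$ divides the rectangle into four children. We call $A_+\times B_+$ and $A_-\times B_-$ the *inner* children, and $A_+\times B_-$ and $A_-\times B_+$ the *crossing* children. Set
$$\ell=\lceil10\log n\rceil,\quad L=\Big\lceil\sqrt{\tfrac{\log n}{\log\log n}}\Big\rceil,\quad K=\lceil n^{1/L}\rceil,\quad \rho_t=2^tK^2R,\quad \tau_m=6\sigma\sqrt{m\ell}.$$

**Algorithm 1 (Estimate $M$).** The input is $T=6L\ell+1$ copies of $Y$. Three are reserved for each recursion depth and one for the last step.

1. Start with the rectangle $[p]\times[p]$ at stage $0$.
2. While some rectangle has stage $t<L$ and size at least $4$, split it by Algorithm 2, using $\rho=\rho_t$ and the copies reserved for its depth. Inner children keep stage $t$, and crossing children receive stage $t+1$. Discard empty children.
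3. On each remaining rectangle, let $\widehat M$ be the best rank-$\rho_L$ approximation of the last copy of $Y$ restricted to that rectangle.

Algorithm 2 leaves at least $m/16$ vertices on each side, so inner children shrink by a factor $15/16$. When $p\le n$, a path in the recursion therefore has at most $2\ell$ splits per stage and $2L\ell$ splits in total. Rectangles of equal depth are disjoint, so there are at most $2L\ell p^2$ splits altogether.

### 3.2 Computation of Splits

We want crossing children that are close to low rank. Graph partitioning can only make them small in Frobenius norm, and a low-rank block may have a very large norm. We bridge this difference with the *folding map*
$$f_\delta(x)=\begin{cases}x,&|x|\le\delta,\\ \delta^2/x,&|x|>\delta,\end{cases}\qquad F_\delta\Big(\sum_i s_iu_iv_i^\top\Big)=\sum_i f_\delta(s_i)u_iv_i^\top .$$
By Lemma A.1, a rank-$r$ perturbation of any magnitude changes $F_\delta$ by at most $4\delta\sqrt r$ in Frobenius norm. Also, $Y-F_\delta(Y)$ has low rank when few singular values of $Y$ exceed $\delta$.

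Let $\mathcal Q$ be the set of positive semidefinite matrices indexed by $A\sqcup B$ with unit diagonal. For $Q\in\mathcal Q$ and $z\in\mathbb R^{A\sqcup B}$, define the $A\times B$ matrices
$$d(Q)_{jk}=\frac{1-Q_{jk}}2,\qquad q(z)_{jk}=\frac{(z_j-z_k)^2}4 .$$
For a sign vector $z$, the matrix $q(z)=d(zz^\top)$ is the indicator of the crossing children.

**Algorithm 2 (Split a rectangle of size $m$).** The input is $\rho$ and three copies $Y_0,Y_1,Y_2$, restricted to the rectangle.

1. Set $\delta=s_{2\rho+1}(Y_0)+2\tau_m$ and $W=F_\delta(Y_1)\circ F_\delta(Y_2)$.
2. Find $\widehat Q$ that minimizes $\langle W,d(Q)\rangle$, to additive accuracy $\delta^2$, over $Q\in\mathcal Q$ with $\mathbf 1^\top Q\mathbf 1\le m^2/9$.
3. Draw $6\ell$ independent vectors $z=\mathrm{sign}(g)$ with $g\sim\mathcal N(0,\widehat Q)$.
4. Among those with at least $m/16$ entries of each sign, return one that minimizes $\langle W,q(z)\rangle$. If there is none, return any split into nearly equal halves.

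Step 2 is a semidefinite program with $|W_{jk}|\le\delta^2$, so it takes polynomial time. Step 3 is the rounding of Goemans and Williamson (1995).

Step 1 multiplies two independent copies because squaring one copy could bias the cut values by order $m^2\sigma^2$. The product has fluctuations of order only $m^{3/2}\sigma^2$, up to logarithms. This is the origin of the term $p^{3/2}$.

The output has the format of a hierarchical matrix (Hackbusch, 1999), with a partition learned from noisy data. The behavior of matrix functions under low-rank updates is well studied in numerical linear algebra; see Beckermann et al. (2018).

### 3.3 Estimation of Covariance and Precision Matrices

Divide the sample into $T+1$ batches of size $n_0=\lfloor n/(T+1)\rfloor$, with sample covariances $S_0,\dots,S_T$.

To estimate $\Theta$, put $\nu=4\|S_0^{-1}\|$ and run Algorithm 1 on $S_1^{-1}/\nu,\dots,S_T^{-1}/\nu$ with
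$$\sigma=23/\sqrt{n_0},\qquad R=2w+3 .$$
Return $\widehat\Theta=\nu(\widehat M+\widehat M^\top)/2$. The estimate $\widehat\Sigma$ is defined in the same way, with each $S_i^{-1}$ replaced by $S_i$.

## 4 Analysis of Estimation Error

We first analyze Algorithm 1 under a general assumption, and then specialize to graphical models. The proofs are in Appendix A.

**Assumption 4.1.** The random matrix $Y$ has mean $M$ with $\|M\|\le4$, and satisfies the following.

1. For every real function $\varphi$ that is $1$-Lipschitz in the Frobenius norm, and every $s>0$,
$$\mathbb P\big(|\varphi(Y)-\mathbb E\varphi(Y)|>\sigma\sqrt{2s}\big)\le2e^{-s}.$$
2. For every rectangle $A\times B$ of size $m\ge4$, there are a sign vector $z^\star$ with $|\mathbf 1^\top z^\star|\le m/3$ and a coupling $(Y,Y')$ of two copies of $Y$ such that
$$\mathbb E\,\mathrm{rank}\big(Y_{AB}-\mathrm{diag}(z^\star_A)\,Y'_{AB}\,\mathrm{diag}(z^\star_B)\big)\le R .$$

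**Remark 4.2.** The second condition says that flipping the signs on one side of some balanced cut preserves the law of $Y$ up to low rank. If $Y$ is $M$ plus independent $\mathcal N(0,\sigma^2)$ entries, it holds whenever every rectangle has such a balanced cut whose crossing blocks in $M$ have total rank at most $R$.

**Theorem 4.3.** Suppose Assumption 4.1 holds and $n\ge\max(p,\sigma^{-2})$. Then, with probability at least $1-C/n$,
$$\|\widehat M-M\|_F^2\le\Delta_n\,(Rp+p^{3/2})\,\sigma^2 .$$

The proof shows that each stage divides the distance to low rank by about $K$ and adds a statistical error. Recursions of this shape are familiar from multistage convex relaxation (Zhang, 2010). Our main result follows by verifying Assumption 4.1.

**Theorem 4.4.** Let $\Sigma\in\mathcal T(p,w)$ and $n\ge\Delta_np^{3/2}$. The estimators of Section 3.3 run in time polynomial in $n$ and $p$, with an exponent independent of $w$. With probability at least $1-C/n$,
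$$\max\left\{\frac{\|\widehat\Theta-\Theta\|_F^2}{\|\Theta\|^2},\ \frac{\|\widehat\Sigma-\Sigma\|_F^2}{\|\Sigma\|^2}\right\}\le\Delta_n\,\frac{wp+p^{3/2}}n .$$

No condition number appears in Theorem 4.4. One enters when we pass to Kullback–Leibler divergence, but it ignores the $w$ largest eigenvalues of $\Sigma$.

**Corollary 4.5.** Under the conditions of Theorem 4.4, let $\kappa=\lambda_{w+1}(\Sigma)/\lambda_p(\Sigma)$. One can compute in polynomial time a positive definite $\widetilde\Theta$ such that, with probability at least $1-C/n$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\widetilde\Theta^{-1})\big)\le\Delta_n\,\kappa^2\,\frac{wp+p^{3/2}}n .$$

For bounded $\kappa$ and $\varepsilon\ge p^{-O(1)}$, total variation error $\varepsilon$ is therefore reached with $(wp+p^{3/2})p^{o(1)}/\varepsilon^2$ samples. For planar models on $O(p)$ vertices this is $p^{3/2+o(1)}/\varepsilon^2$. The bound is unchanged if $\sqrt p$ arbitrarily strong global factors are added.

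**Corollary 4.6.** Under the conditions of Theorem 4.4, suppose the distribution is totally positive, meaning that $\Theta_{ij}\le0$ for $i\ne j$. Then a polynomial-time estimator $\widehat\Theta$ satisfies, with probability at least $1-C/n$,
$$\sum_{i,j}\frac{(\widehat\Theta_{ij}-\Theta_{ij})^2}{\Theta_{ii}\Theta_{jj}}\le\Delta_n\,\frac{wp+p^{3/2}}n .$$

## 5 Lower Bounds

Both terms of the rate are needed already for well-conditioned models. Let $\mathcal T_0(p,w)$ consist of the members of $\mathcal T(p,w)$ with spectrum in $[1/2,2]$. For the second term we assume the following form of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption 5.1.** Let $N_1,N_2\to\infty$ be polynomially related, and let $k_i=o(\sqrt{N_i})$. No randomized polynomial-time test distinguishes, with advantage at least $1/2$, a uniform $N_1\times N_2$ binary matrix from one in which a uniformly chosen $k_1\times k_2$ submatrix is set to ones.

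**Proposition 5.2.**

1. If $w\le p/2$ and $n\ge wp$, every estimator has $\mathbb E\|\widehat\Theta-\Theta\|_F^2\ge c\,wp/n$ for some $\Sigma\in\mathcal T_0(p,w)$.
2. Let $p\le n\le p^{O(1)}$. Under Assumption 5.1, no polynomial-time estimator achieves
$$\|\widehat\Theta-\Theta\|_F^2\le\frac{p^{3/2}}{n\log^8p}$$
with probability at least $2/3$ for all large $p$ and all $\Sigma\in\mathcal T_0(p,1)$.

The instances in the second part are forests of stars with fewer than $2p$ vertices, so that bound also applies to planar models. Related barriers for estimating matrices with many hidden blocks are known in graphon estimation (Luo and Gao, 2024).

## 6 Conclusions

Latent Gaussian models of treewidth $w$ can be estimated in fixed polynomial time at the rate $(wp+p^{3/2})/n$, up to a factor $n^{o(1)}$. The rate is optimal for $w\ge\sqrt p$, and conditionally optimal among efficient estimators for smaller $w$. We have not shown that $\Delta_n$ can be made polylogarithmic, or that $\kappa$ can be removed from Corollary 4.5. Our estimator also does not return a graph, and the analysis does not cover discrete models.

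## A Proofs

Appendix A.1 contains four lemmas. Theorem 4.3 is proved in A.2, Theorem 4.4 and its corollaries in A.3, and Proposition 5.2 in A.4. We may assume that $n$ exceeds any given absolute constant.

### A.1 Lemmas

Let $\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. For real symmetric matrices $P,P'$ with orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,v_j)$, and any $g:\mathbb R\to\mathbb C$,
$$\|g(P)-g(P')\|_F^2=\sum_{i,j}|g(\alpha_i)-g(\beta_j)|^2\langle u_i,v_j\rangle^2. \tag{1}$$

**Lemma A.1.** For matrices $Y,Y'$ of equal dimensions,
$$\|F_\delta(Y)-F_\delta(Y')\|_F\le\min\Big\{\|Y-Y'\|_F,\ 4\delta\sqrt{\mathrm{rank}(Y-Y')}\Big\}.$$

*Proof.* Since $f_\delta$ is odd, $f_\delta(\mathcal H(Y))=\mathcal H(F_\delta(Y))$. The first bound follows from (1) because $f_\delta$ is $1$-Lipschitz.

For the second, rescale so that $\delta=1$, and let $r(x)=1/(x-\mathrm i)$. We claim that
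$$|f_1(x)-f_1(y)|\le2|r(x)-r(y)|=\frac{2|x-y|}{\sqrt{(1+x^2)(1+y^2)}}. \tag{2}$$
This is clear if $|x|,|y|\le1$. The right side is unchanged when both arguments are inverted, which covers $|x|,|y|>1$. If $|x|\le1<|y|$, put $v=1/y$. The right side is then at least $|1-xv|$, and
$$(1-xv)^2-(x-v)^2=(1-x^2)(1-v^2)\ge0 .$$
This proves (2).

For $P=\mathcal H(Y)$ and $P'=\mathcal H(Y')$, the matrix $r(P)-r(P')=r(P)(P'-P)r(P')$ has rank at most $2\,\mathrm{rank}(Y-Y')$ and operator norm at most $2$. By (1) and (2),
$$\sqrt2\,\|F_1(Y)-F_1(Y')\|_F\le2\|r(P)-r(P')\|_F\le4\sqrt{2\,\mathrm{rank}(Y-Y')}.\qquad\blacksquare$$

In the next three lemmas the hypotheses of Theorem 4.3 hold and a rectangle of size $m$ is fixed. We write $Y$ and $M$ for the restrictions to this rectangle, and $\tau=\tau_m$.

Let $\Gamma$ be a $1$-Lipschitz map into $\mathbb R^{A\times B}$. Apply Assumption 4.1(1) to $u^\top\Gamma(Y)v$, with $u,v$ in $1/4$-nets of the two unit spheres. There are at most $9^m$ pairs, so $\|\Gamma(Y)-\mathbb E\Gamma(Y)\|\le2\sigma\sqrt{2(m\log9+s)}$ with probability at least $1-2e^{-s}$. In particular,
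$$\mathbb P\big(\|\Gamma(Y)-\mathbb E\Gamma(Y)\|>\tau\big)\le2e^{-\ell},\qquad \mathbb E\|\Gamma(Y)-\mathbb E\Gamma(Y)\|^4\le C\tau^4. \tag{3}$$
For a fixed $\delta>0$, define
$$\bar F=\mathbb EF_\delta(Y),\qquad G=\bar F\circ\bar F .$$
The matrix $G$ has nonnegative entries, and it is the mean of $W$.

**Lemma A.2.** Let $m\ge4$, let $\rho\ge1$ be an integer, and let $\delta\ge s_{2\rho+1}(M)+\tau$. Then:

1. $\langle G,q(z^\star)\rangle\le4R\delta^2$.
2. $M=M_0+\bar F+E_0$, where $\mathrm{rank}(M_0)\le2\rho$ and $\|E_0\|_F^2\le C\rho\tau^2$.
3. $\|\bar F\|_F^2\le C\big(\mathrm{tail}_\rho(M)+\rho\delta^2\big)$.

*Proof.* Let $J_A=\mathrm{diag}(z^\star_A)$ and $J_B=\mathrm{diag}(z^\star_B)$. The map $F_\delta$ commutes with left and right multiplication by orthogonal matrices. Hence
$$\bar F-J_A\bar FJ_B=\mathbb E\big[F_\delta(Y)-F_\delta(J_AY'J_B)\big].$$
The left side has squared Frobenius norm $4\langle G,q(z^\star)\rangle$. By Jensen's inequality and Lemma A.1, the right side has squared norm at most $16R\delta^2$. This proves the first claim.

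Let $\Phi(Y)=Y-F_\delta(Y)$. This map is $2$-Lipschitz, and the rank of $\Phi(Y)$ is the number of singular values of $Y$ above $\delta$. By (3) and Weyl's inequality, this rank is at most $2\rho$ with probability at least $1-2e^{-\ell}$. Its second moment is therefore at most $4\rho^2+2m^2e^{-\ell}\le5\rho^2$.

For an independent copy $Y''$, put $D=\Phi(Y)-\Phi(Y'')$. Cauchy–Schwarz and (3) give
$$\mathbb E\|\Phi(Y)-\mathbb E\Phi(Y)\|_F^2=\tfrac12\mathbb E\|D\|_F^2\le\tfrac12\mathbb E\big[\mathrm{rank}(D)\,\|D\|^2\big]\le C\rho\tau^2 .$$
By Markov's inequality, some realization $M_0$ of $\Phi(Y)$ has rank at most $2\rho$ and lies within squared distance $C\rho\tau^2$ of $\mathbb E\Phi(Y)=M-\bar F$. This proves the second claim.

The second claim implies $\mathrm{tail}_{3\rho}(\bar F)\le2\,\mathrm{tail}_\rho(M)+2\|E_0\|_F^2$. Since $\|\bar F\|\le\delta$, we have $\|\bar F\|_F^2\le3\rho\delta^2+\mathrm{tail}_{3\rho}(\bar F)$. The third claim follows because $\tau\le\delta$. ∎

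**Lemma A.3.** Let $m\ge4$ and fix $\delta>0$. With probability at least $1-Ce^{-\ell}$, every $Q\in\mathcal Q$ satisfies
$$|\langle W-G,d(Q)\rangle|\le\tfrac12\langle G,d(Q)\rangle+C\big(\delta^2+m^{3/2}\sigma^2\ell^2\big).$$

*Proof.* Let $E_i=F_\delta(Y_i)-\bar F$ for $i=1,2$, so that
$$W-G=\bar F\circ E_1+\bar F\circ E_2+E_1\circ E_2 .$$
By (3), $\|E_1\|_F\le\sqrt m\,\tau$ except with probability $2e^{-\ell}$.

Fix $z\in[-1,1]^{A\sqcup B}$, write $q=q(z)$, and put $s=2m\ell$. The entries of $q$ lie in $[0,1]$, so $\|\bar F\circ q\|_F^2\le\langle G,q\rangle$. By Assumption 4.1(1) and Lemma A.1, except with probability $6e^{-s}$,
$$|\langle\bar F\circ E_i,q\rangle|\le\sigma\sqrt{2s\langle G,q\rangle}\le\tfrac14\langle G,q\rangle+2s\sigma^2\quad(i=1,2),$$
$$|\langle E_1\circ E_2,q\rangle|\le\sigma\sqrt{2s}\,\|E_1\|_F .$$
For the last inequality we conditioned on $E_1$. Thus the function
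$$h(z)=|\langle W-G,q(z)\rangle|-\tfrac12\langle G,q(z)\rangle$$
satisfies $h(z)\le Cm^{3/2}\sigma^2\ell$.

Take a union bound over the points of the cube whose coordinates are multiples of $m^{-2}$. There are $(2m^2+1)^m\le e^{m\ell}$ of them. Rounding $z$ to this grid changes each entry of $q(z)$ by at most $2/m^2$. The entries of each of $W$ and $G$ have absolute sum at most $m\delta^2$, so rounding changes $h$ by at most $5\delta^2/m$. Since $h$ is homogeneous of degree two,
$$h(z)\le C\big(\delta^2/m+m^{3/2}\sigma^2\ell\big)\|z\|_\infty^2\qquad\text{for all }z\in\mathbb R^{A\sqcup B}.$$

Now average this inequality over $z\sim\mathcal N(0,Q)$. We have $\mathbb Eq(z)=d(Q)$ and $\mathbb E\|z\|_\infty^2\le C\log m\le C\min(m,\ell)$. Jensen's inequality completes the proof. ∎

**Lemma A.4.** Let $m\ge4$ and $\rho\ge K^2R$. Put $u=\mathrm{tail}_\rho(M)$ and $b=(\rho m+m^{3/2})\sigma^2\ell^2$. With probability at least $1-Ce^{-\ell}$, the split returned by Algorithm 2 satisfies
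$$\mathrm{tail}_{2\rho}(M_{A_+B_-})+\mathrm{tail}_{2\rho}(M_{A_-B_+})\le C\,(u/K+Kb).$$

*Proof.* By (3), we may condition on a value of $Y_0$ with $\|Y_0-M\|\le\tau$. Then
$$s_{2\rho+1}(M)+\tau\le\delta\le s_{2\rho+1}(M)+3\tau .$$
Since $s_{2\rho+1}(M)^2\le u/\rho$, we obtain $\rho\delta^2\le C(u+b)$ and $R\delta^2\le C\gamma$, where $\gamma=u/K^2+b$.

Condition also on the event of Lemma A.3. For $Q,Q'\in\mathcal Q$, it gives
$$\langle W,d(Q)\rangle\le\langle W,d(Q')\rangle+\delta^2\quad\Longrightarrow\quad\langle G,d(Q)\rangle\le3\langle G,d(Q')\rangle+C\gamma. \tag{4}$$
The matrix $z^\star z^{\star\top}$ is feasible in Step 2. Lemma A.2(1) and (4) therefore give $\langle G,d(\widehat Q)\rangle\le C\gamma$.

Consider one draw $z$ in Step 3. Two vertices with $\widehat Q_{jk}=\cos\theta$ receive different signs with probability $\theta/\pi$. With $d=(1-\cos\theta)/2=\sin^2(\theta/2)$, we have $2d/\pi\le\theta/\pi\le\sqrt d$.

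The upper bound, Cauchy–Schwarz and Lemma A.2(3) yield
$$\mathbb E\langle G,q(z)\rangle\le\|\bar F\|_F\sqrt{\langle G,d(\widehat Q)\rangle}\le C\sqrt{(u+b)\gamma}\le C\,(u/K+Kb). \tag{5}$$

The lower bound and the constraint $\mathbf 1^\top\widehat Q\mathbf 1\le m^2/9$ show that the expected fraction of the $m^2$ ordered vertex pairs separated by $z$ is at least $\frac2\pi\cdot\frac49>\frac14$. This fraction never exceeds $1/2$, so it is at least $1/8$ with probability at least $1/3$. In that case each side has at least $m/16$ vertices.

By Markov's inequality, a draw is thus balanced and has $\langle G,q(z)\rangle$ at most six times the bound (5) with probability at least $1/6$. One of the $6\ell$ draws has both properties, except with probability $e^{-\ell}$. By (4), the returned vector $\hat z$ then satisfies $\langle G,q(\hat z)\rangle\le C(u/K+Kb)$.

Finally, restrict the decomposition in Lemma A.2(2) to the two crossing children. Their tails at rank $2\rho$ sum to at most $2\langle G,q(\hat z)\rangle+2\|E_0\|_F^2$, and $\|E_0\|_F^2\le Cb$. ∎

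### A.2 Proof of Theorem 4.3

The rectangles at a given depth are independent of the copies reserved for that depth. The final rectangles are independent of the last copy. By a union bound, the following hold with probability at least $1-CL\ell p^2e^{-\ell}\ge1-C/n$:

- the conclusion of Lemma A.4 holds at every split;
- the last copy satisfies $\|(Y-M)_{AB}\|\le\tau_m$ on every final rectangle.

We work on this event.

Call a rectangle a *head* if it is the initial rectangle or a crossing child. Let $N_t$ be the total size of the heads of stage $t$. Let $U_t$ be the sum of $\mathrm{tail}_{\rho_t}(M_{AB})$ over these heads. Then $N_0=2p$ and $U_0\le16p$.

Every rectangle of stage $t$ descends from a head of stage $t$ through inner children. Within one generation, these descendants have disjoint row sets and disjoint column sets, so their sizes sum to at most the size of the head. Their tails at rank $\rho_t$ sum to at most the tail of the head, as is seen by restricting a best rank-$\rho_t$ approximation of the head to each of them.

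At most $2\ell$ generations are split. The sizes of the two crossing children of a rectangle sum to at most its size. Summing Lemma A.4 over the splits of stage $t$ therefore gives
$$N_{t+1}\le2\ell N_t,\qquad U_{t+1}\le C\ell\Big(\frac{U_t}K+K(\rho_t+\sqrt p)\,N_t\,\sigma^2\ell^2\Big).$$
Hence $N_t\le2p(2\ell)^t$. Using $K^{-L}\le1/n\le\sigma^2$, induction gives
$$U_L\le(C\ell)^{L+3}K(\rho_L+\sqrt p)\,p\,\sigma^2. \tag{6}$$

Now restrict all matrices to one final rectangle. Let $M'$ be a best rank-$\rho_L$ approximation of $M$, and put $u=\|M'-M\|_F^2$ and $e=\|\widehat M-M\|_F$. From $\|Y-\widehat M\|_F\le\|Y-M'\|_F$ we get
$$e^2-u\le2\langle Y-M,\widehat M-M'\rangle\le2\tau_m\sqrt{2\rho_L}\,(e+\sqrt u).$$
Thus $e^2\le2u+16\rho_L\tau_m^2$.

A final rectangle is either a head of stage $L$, or has size at most $3$ and hence $u=0$. The final rectangles partition $[p]\times[p]$, and their total size is at most $\sum_{t\le L}N_t$. Together with (6), this gives
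$$\|\widehat M-M\|_F^2\le(C\ell)^{L+3}K^3(R+\sqrt p)\,p\,\sigma^2 .$$
Both $L\log(C\ell)$ and $\log K$ are $O(\sqrt{\log n\log\log n})$, which proves the theorem. ∎

### A.3 Proofs of Theorem 4.4 and Corollaries 4.5 and 4.6

We use two standard facts about an $N\times p$ standard Gaussian matrix with $N\ge p$. Its Lipschitz functions satisfy Gaussian concentration. Its singular values lie within $\sqrt p+\sqrt{2s}$ of $\sqrt N$ with probability at least $1-2e^{-s}$.

*Proof of Theorem 4.4.* We treat $\Psi=\Sigma^{\pm1}$ together. The hypothesis on $n$ ensures $n_0\ge16p^{3/2}$. For a batch with data matrix $X\in\mathbb R^{n_0\times p}$ and sample covariance $S$, let $Z=X\Sigma^{-1/2}$ and $V=Z^\top Z/n_0$.

Call the batch *good* if the spectrum of $V$ lies in $[1/4,4]$. A batch fails to be good with probability at most $2e^{-n_0/32}\le n^{-3}$. Condition on a good batch $0$, so that $\|\Psi\|\le\nu\le16\|\Psi\|$.

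Let $\psi(y)=\big(\min\{4,\max\{1/4,y\}\}\big)^{\pm1}$, and define
$$Y=\nu^{-1}\Psi^{1/2}\psi(V)\Psi^{1/2}.$$
On a good batch, $Y=S^{\pm1}/\nu$. It therefore suffices to analyze Algorithm 1 on copies of $Y$. We verify Assumption 4.1.

*Mean.* By rotation invariance, $\mathbb E\psi(V)=aI$ for a scalar $a\in[1/4,4]$. So $M=a\Psi/\nu$ and $\|M\|\le4$. For $y\ge0$ we have $|\psi(y)-1\mp(y-1)|\le C(y-1)^2$. Also $\mathbb EV=I$ and $\mathbb E\|V-I\|_F^2=p(p+1)/n_0$. Taking traces gives $|a-1|\le Cp/n_0$, and hence
$$\|\nu M-\Psi\|_F^2\le C\|\Psi\|^2p^3/n_0^2\le C\|\Psi\|^2p^{3/2}/n_0. \tag{7}$$

*Concentration.* The function $g(x)=\psi(x^2)$ is $16$-Lipschitz, and $\psi(V)$ is the lower right block of $g(\mathcal H(Z/\sqrt{n_0}))$. By (1), $Y$ is a $16\sqrt{2/n_0}$-Lipschitz function of $Z$. Gaussian concentration gives the first condition with $\sigma=23/\sqrt{n_0}$.

*Coupling.* Fix a rectangle $A\times B$ of size $m\ge4$. Give the observed vertex $j$ weight $\mathbf 1_{j\in A}+\mathbf 1_{j\in B}$, and give hidden vertices weight zero. Take a separator as in Section 2.1, and regard the remaining components and the individual separator vertices as pieces.

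Each piece has weight at most $m/2$, so the pieces can be grouped into two sides with weights in $[m/3,2m/3]$. Indeed, take a single piece of weight at least $m/3$ if one exists, and otherwise add pieces until the weight reaches $m/3$. Let $J$ be the $p\times p$ diagonal sign matrix recording the sides. Let $z^\star$ assign the sign $J_{jj}$ to both row $j$ and column $j$. Then $|\mathbf 1^\top z^\star|\le m/3$.

Regress an observed vector on the vector $h$ of separator variables, writing $x=\xi+\Lambda h$. The residual $\xi$ is independent of $h$. By the Markov property, its parts on the two sides are independent of each other. Hence $x'=J\xi+\Lambda h$ has the same law as $x$. Moreover, $x-Jx'=(I-J)\Lambda h$ lies in a fixed subspace of dimension at most $w+1$.

Apply this coupling to every sample in the batch. Then $\mathrm{rank}(X-X'J)\le w+1$, so $S-JS'J$ has rank at most $2w+2$. The same holds for $S^{-1}-JS'^{-1}J$. Allowing for batches that are not good,
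$$\mathbb E\,\mathrm{rank}(Y-JY'J)\le2w+2+2pn^{-3}\le R .$$

Theorem 4.3 now applies. Combine it with (7) and $n_0\ge n/(CL\ell)$, and note that symmetrization does not increase the error. ∎

*Proof of Corollary 4.5.* Let $S$ be the covariance of the full sample, and let $\eta=6\sqrt{p\ell/n}\le1/2$. Put
$$\Omega=S^{1/2}\Theta S^{1/2},\qquad\widehat\Omega=S^{1/2}\widehat\Theta S^{1/2},\qquad\widetilde\Omega=I+F_\eta(\widehat\Omega-I),$$
and return $\widetilde\Theta=S^{-1/2}\widetilde\Omega S^{-1/2}$.

With probability at least $1-2e^{-\ell}$, we have $\|\Omega-I\|\le\eta$. Then $F_\eta(\Omega-I)=\Omega-I$ and $\lambda_{w+1}(S)\le2\lambda_{w+1}(\Sigma)$.

Separate the top $w$ eigendirections of $S^{1/2}$. This writes $\widehat\Omega-\Omega$ as a matrix of rank at most $2w$ plus a matrix $E$ with $\|E\|_F\le2\lambda_{w+1}(\Sigma)\|\widehat\Theta-\Theta\|_F$. The two bounds of Lemma A.1 give
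$$\|\widetilde\Omega-\Omega\|_F\le\|E\|_F+4\eta\sqrt{2w}.$$

The divergence is invariant under invertible linear maps, and $\Omega$ and $\widetilde\Omega$ have spectra in $[1/2,3/2]$. It is therefore at most $C\|\widetilde\Omega-\Omega\|_F^2$. Theorem 4.4 finishes the proof, since $\lambda_{w+1}(\Sigma)\|\Theta\|=\kappa\ge1$. ∎

*Proof of Corollary 4.6.* After scaling to unit diagonal, $\Theta$ equals $I-P$, where $P$ is entrywise nonnegative and $\lambda_1(P)<1$. By the Perron–Frobenius theorem, $\|I-P\|\le2$.

Let $D$ be the diagonal part of the inverse sample covariance of half of the sample. With probability at least $1-C/n$, we have $D_{ii}/\Theta_{ii}\in[1/4,4]$ for all $i$. Multiply the remaining samples by $D^{1/2}$. Their covariance is still in $\mathcal T(p,w)$, and their precision matrix $D^{-1/2}\Theta D^{-1/2}$ has norm at most $8$. Apply Theorem 4.4 to them and undo the scaling. ∎

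### A.4 Proof of Proposition 5.2

*Part 1.* Consider $\Theta=I+a\mathcal H(B)$ with $B\in\{\pm1\}^{w\times(p-w)}$ and $a=c/\sqrt n$. The graph is complete bipartite and has treewidth at most $w$. Since $a\|B\|\le a\sqrt{wp}\le c$, these models lie in $\mathcal T_0(p,w)$ for small $c$. Two matrices $B$ that differ in one sign give $n$-sample laws with divergence at most $Cna^2=Cc^2$. For small $c$, Assouad's lemma gives risk of order at least $w(p-w)a^2$.

*Part 2.* The connection between planted clique and sparse PCA is due to Berthet and Rigollet (2013). We use Gaussianization in the manner of Ma and Wu (2015) and the random rotation of Brennan and Bresler (2019). We then hide the resulting spike among spikes that we generate ourselves.

Let $p$ be even, and set
$$k=\Big\lfloor\frac{\sqrt p}{\log p}\Big\rfloor,\qquad k'=\Big\lfloor\frac{\sqrt n}{\log p}\Big\rfloor,\qquad a^2=\frac{k'}{n\log^2p},\qquad r=\Big\lfloor\frac p{2k}\Big\rfloor .$$
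Then $a^2k\le1$ and $rk^2a^4\asymp p^{3/2}/(n\log^7p)$. Take a $2n\times(p/2)$ instance of Assumption 5.1, with a possible planted submatrix $I'\times I$ of dimensions $k'\times k$. Suppose the stated estimator exists.

*Step 1: produce Gaussian samples.* Draw $\chi$ distributed as the norm of a standard Gaussian vector in $\mathbb R^{2n}$, and put $\mu=a\chi/\sqrt{k'}$. With probability $1-o(1)$, we have $\mu\le2/\log p$.

Let $\phi_\mu$ be the density of $\mathcal N(\mu,1)$. Replace each one by a draw from $\phi_\mu$, and each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection sampling. The inequality $\phi_\mu(x)>2\phi_0(x)$ requires $x>(\log2)/\mu$. So a uniform bit is mapped to within total variation $e^{-c\log^2p}$ of $\mathcal N(0,1)$.

Up to total variation $o(1)$, the matrix is now $Z$ in the null case and $Z+\mu\mathbf 1_{I'}\mathbf 1_I^\top$ in the planted case, where $Z$ is standard Gaussian. Multiply it on the left by a Haar orthogonal matrix. This turns $\mu\mathbf 1_{I'}$ into $a$ times a standard Gaussian vector that is independent of the rotated noise. The $2n$ rows are then independent Gaussians. Their covariance is the identity in the null case, and the identity plus $a^2\mathbf 1_I\mathbf 1_I^\top$ in the planted case.

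*Step 2: add spikes.* To the first $n$ rows, append $p/2$ independently generated coordinates that contain $r-1$ disjoint spikes of the same size and strength. Permute all $p$ coordinates uniformly at random and run the estimator.

In the planted case the model is a forest of $r$ hidden stars, and it lies in $\mathcal T_0(p,1)$. The off-diagonal entries of $\Theta$ equal $-\beta$ within a spike and zero elsewhere, where $\beta=a^2/(1+a^2k)\ge a^2/2$.

Call an entry *wrong* if its estimation error is at least $\beta/2$. When the estimator succeeds, there are $O(rk^2/\log p)$ wrong entries. Given the unordered collection of spikes, the estimator's input and its random choices, the planted spike is uniform among the $r$ spikes. By Markov's inequality, with probability at least $2/3-o(1)$ the estimator succeeds and the planted spike contains at most $k^2/4$ wrong entries.

*Step 3: test.* Undo the permutation. Let $\mathcal E$ be the set of ordered pairs $i\ne j$ of original coordinates with $\widehat\Theta_{ij}<-\beta/2$. On the event just described, $|\mathcal E|\le2rk^2$, and at least $k^2/2$ pairs of $\mathcal E$ lie in $I\times I$.

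Let $S$ be the sample covariance of the $n$ unused rows. Declare the instance planted if
$$|\mathcal E|\le2rk^2\qquad\text{and}\qquad\sum_{(i,j)\in\mathcal E}S_{ij}>a^2k^2/4 .$$
Conditionally on $\mathcal E$ and the planted support, the sum has variance at most $8|\mathcal E|/n$. Its mean is zero in the null case, and at least $a^2k^2/2$ on the event above. By Chebyshev's inequality, the conditional probability of error is $O\big(r/(na^4k^2)\big)=o(1)$ in both cases.

The test has advantage at least $2/3-o(1)$, which contradicts Assumption 5.1. ∎
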